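# On super hybrid mappings in Hadamard spaces and the failure of a Hilbert space fixed point theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The definition of a θ-generalized demimetric mapping presupposes a fixed point. For θ > 0, its symmetric two-point version is
$$d^2(Tx,Ty)\le d^2(x,y)+2\lambda\langle\overrightarrow{xTx},\overrightarrow{yTy}\rangle+\kappa\,[d^2(x,Tx)+d^2(y,Ty)],\qquad \lambda\in\mathbb R,\ \kappa<1 .$$
By the theorem of Kocourek, Takahashi and Yao on super hybrid mappings, this inequality forces a self-mapping of a bounded closed convex subset of a Hilbert space to have a fixed point. We show that their theorem is false in Hadamard spaces. For a given λ, the conclusion holds for all κ < 1 in all bounded Hadamard spaces if and only if λ ≤ 1. For each λ > 1 and some κ < 1, we construct a continuous counterexample on a Hilbert ball carrying a CAT(0) metric, which may be taken arbitrarily close to the norm metric. For λ ≤ 1 and continuous mappings, we also obtain fixed points when κ = 1. In particular, Browder's theorem on continuous pseudocontractive self-mappings holds in every bounded Hadamard space.

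**Keywords:** super hybrid mappings, θ-generalized demimetric mappings, fixed point property, monotone operators, Hadamard spaces

**MSC 2020:** 47H09, 47H10, 47H05, 53C23

## 1 Introduction

Throughout, $T$ is a self-mapping of a nonempty metric space $X$, $F(T)$ is its fixed point set, and $r(x)=d(x,Tx)$. Many classes of mappings are defined by one inequality among the distances between $x,y,Tx,Ty$, required for all $x,y\in X$. For example, $T$ is:

(i) nonexpansive, if $d(Tx,Ty)\le d(x,y)$;

(ii) nonspreading, if $2d^2(Tx,Ty)\le d^2(Tx,y)+d^2(x,Ty)$;

(iii) hybrid, if $3d^2(Tx,Ty)\le d^2(x,y)+d^2(Tx,y)+d^2(x,Ty)$;

(iv) $k$-strictly pseudocontractive, with $k\in[0,1)$, if $d^2(Tx,Ty)\le d^2(x,y)+k[r(x)+r(y)]^2$;

(v) $(\alpha,\beta,\gamma)$-super hybrid, with $\alpha,\beta\in\mathbb R$ and $\gamma\ge0$, if
$$\begin{aligned}\alpha d^2(Tx,Ty)+(1-\alpha+\gamma)d^2(x,Ty)\le{}&(\beta+(\beta-\alpha)\gamma)d^2(Tx,y)+(1-\beta-(\beta-\alpha-1)\gamma)d^2(x,y)\\&+(\alpha-\beta)\gamma r^2(x)+\gamma r^2(y).\end{aligned}\tag{1}$$

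The case $\gamma=0$ of (1) gives the generalized hybrid mappings. Kocourek, Takahashi and Yao [1] introduced class (v) and proved that *every super hybrid self-mapping of a nonempty bounded closed convex subset of a Hilbert space has a fixed point.*

Later, Kawasaki and Takahashi [2] introduced θ-generalized demimetric mappings. Ogwo, Izuchukwu, Aremu and Mewomo [3] carried this notion to Hadamard spaces, using the quasilinearization recalled in Section 2. They require that $F(T)\ne\emptyset$ and that, for some $\theta\neq0$,
$$\theta\langle\overrightarrow{xy},\overrightarrow{xTx}\rangle\ge r^2(x)\qquad\text{for all } x\in X,\ y\in F(T).\tag{2}$$
They study a Halpern-type proximal point algorithm for such mappings, with the existence of a solution as a hypothesis.

To obtain existence as a conclusion, one needs a condition on all pairs of points. The general symmetric inequality that is linear in the squared distances and reduces to (2) when $Ty=y$ is
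$$\theta\big[\langle\overrightarrow{xy},\overrightarrow{xTx}\rangle+\langle\overrightarrow{yx},\overrightarrow{yTy}\rangle\big]+2\nu\langle\overrightarrow{xTx},\overrightarrow{yTy}\rangle\ge r^2(x)+r^2(y),\tag{3}$$
where $\nu\in\mathbb R$. For $\theta>0$, put $\lambda=2\nu/\theta-1$ and $\kappa=1-2/\theta$. Then (3) becomes
$$d^2(Tx,Ty)\le d^2(x,y)+2\lambda\langle\overrightarrow{xTx},\overrightarrow{yTy}\rangle+\kappa\,[r^2(x)+r^2(y)].\tag{4}$$
Mappings satisfying (4) with $\kappa<1$ are super hybrid. Hence, in Hilbert spaces, the value of $\lambda$ has no bearing on the existence of fixed points.

Existence theorems of this kind have repeatedly been extended to bounded Hadamard spaces without loss. Kirk [4] did so for nonexpansive mappings, and Lin, Chuang and Yu [5] for a class containing (ii) and (iii); see also Kohsaka [6]. Recently, Ma [7] showed that the sharp threshold $\pi/2$ for uniformly Lipschitzian mappings is the same in both settings.

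On the other hand, some results of other types do not extend. Lytchak and Petrunin [8] showed this for the asymptotic regularity of cyclic projections, and Chaipunya [9] for Minty's surjectivity theorem in the dual space setting. We know of no earlier fixed point theorem of the above kind that holds in Hilbert spaces and fails in Hadamard spaces.

Motivated by this, we examine the theorem of [1] in bounded Hadamard spaces and prove the following.

- If $\lambda\le1$ and $\kappa<1$, then (4) forces a fixed point. For continuous $T$, the value $\kappa=1$ is also allowed (Theorem 3.7).
- For every $\lambda>1$, there are $\kappa\in(0,1)$ and a continuous self-mapping of a bounded Hadamard space that satisfies (4) and has $\inf r>0$ (Theorem 3.11). This is our main result.
- For $\lambda>1$ and $\kappa<1$, fixed points still exist if the space is compact or if $\kappa$ is below an explicit positive bound (Theorem 3.8).
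- For $\theta\le0$, only the identity satisfies (3) (Proposition 3.5).

The dividing value $\lambda=1$ is that of the nonspreading mappings. We do not determine the best $\kappa$ when $\lambda>1$.

Our positive results use means of squared distances, a method that goes back to Takahashi [10] and is used in [1]. The counterexample uses a theorem of Lin and Sternfeld [11]. Its new ingredient is a plane with one conical point, in which curvature contributes to (4) a term with the sign of $\lambda-1$.

## 2 Preliminaries

A Hadamard space is a complete CAT(0) space [12]. We write $(1-t)x\oplus ty$ for the point of the geodesic segment $[x,y]$ at distance $t\,d(x,y)$ from $x$. The quasilinearization of Berg and Nikolaev [13] is
$$\langle\overrightarrow{uv},\overrightarrow{wx}\rangle=\tfrac12\big(d^2(u,x)+d^2(v,w)-d^2(u,w)-d^2(v,x)\big).\tag{5}$$
It is symmetric, and additive in the sense that $\langle\overrightarrow{uv},\cdot\rangle=\langle\overrightarrow{uy},\cdot\rangle+\langle\overrightarrow{yv},\cdot\rangle$.

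We call $f:X\to[0,\infty)$ *strongly convex* if, for all $x,y\in X$ and $t\in[0,1]$,
$$f((1-t)x\oplus ty)\le(1-t)f(x)+tf(y)-t(1-t)d^2(x,y).$$

**Lemma 2.1.** [13,14] *Let $X$ be a Hadamard space.*

(a) *Each function $d^2(\cdot,z)$ is strongly convex.*

(b) $|\langle\overrightarrow{uv},\overrightarrow{wx}\rangle|\le d(u,v)\,d(w,x)$.

(c) *A continuous strongly convex function $f$ has a unique minimizer $p$, and $f(z)\ge f(p)+d^2(p,z)$ for all $z$.*

The *asymptotic center* of a bounded sequence $\{x_n\}$ is the minimizer of $\limsup_n d^2(\cdot,x_n)$. The sequence Δ-converges to $p$ if $p$ is the asymptotic center of each subsequence. The mapping $T$ is Δ-demiclosed if $p\in F(T)$ whenever $\{x_n\}$ Δ-converges to $p$ and $r(x_n)\to0$.

**Lemma 2.2.** (a) [12, Theorem II.3.14] *The Euclidean cone over a circle of length at least $2\pi$ is a Hadamard space.*

(b) [14] *Let $Y$ be a separable Hadamard space and $\Omega$ a probability space. Then $L^2(\Omega;Y)$, with $d^2(x,y)=\int_\Omega d_Y^2(x,y)$, is a Hadamard space.*

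**Lemma 2.3.** [11] *If $K$ is a noncompact bounded closed convex subset of a Banach space, there is a Lipschitz mapping $G:K\to K$ with $\inf_{\xi\in K}\|G\xi-\xi\|>0$.*

We also need a continuous family of random signs. Let $\{N_u\}_{u\ge0}$ be a Poisson process of rate one on a probability space $\Omega$, and put $\sigma_u=(-1)^{N_u}$. Then
$$\int_\Omega\sigma_u\sigma_v=e^{-2|u-v|}>0.\tag{6}$$
In particular, $u\mapsto\sigma_u$ is continuous into $L^2(\Omega)$.

**Lemma 2.4.** *Let $Z$ be a metric space, let $g:Z\to L^1(\Omega)$ be continuous, and let $b>0$. There is a continuous $u:Z\to[0,\infty)$ such that $|\int g(x)\sigma_{u(x)}|\le b$ for all $x\in Z$.*

*Proof.* By (6), $\sigma_u\to0$ weakly in $L^2$ as $u\to\infty$. Since $|\sigma_u|=1$, we get $\int g(x)\sigma_u\to0$ for each $x$. By the continuity of $g$, each $x$ has an open neighborhood $U_x$ and a number $u_x\geq0$ such that $|\int g(y)\sigma_u|\le b$ for $y\in U_x$ and $u\ge u_x$.

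Take a locally finite partition of unity $\{\psi_j\}$ with $\psi_j$ supported in some $U_{x_j}$, and put $u=\sum_j u_{x_j}\psi_j$. For each $y$ there is a $j$ with $\psi_j(y)>0$ and $u(y)\ge u_{x_j}$. This gives the bound. □

## 3 Main results

**Definition 3.1.** Let $\lambda,\kappa\in\mathbb R$. A mapping $T:X\to X$ is called *$(\lambda,\kappa)$-hybrid* if (4) holds for all $x,y\in X$.

**Remark 3.2.**

1. For $0\le\kappa<1$, inequality (4) is equivalent to (1) with $\gamma=\kappa/(1-\kappa)$, $\alpha=(1+\lambda)/(1-\kappa)$ and $\beta=\alpha-1$. For $\kappa<0$, it implies (4) with $\kappa=0$. Classes (i), (ii) and (iii) correspond to $\kappa=0$ and $\lambda=0,1,\frac12$, respectively.

2. For a symmetric function $D$ of two points, put
$$\Psi[D](x,y,x',y')=D(x,x')+D(y,y')+\lambda\big[D(x,y')+D(x',y)\big]-(\lambda-1)D(x,y)-(\lambda+1)D(x',y').$$
By (5), inequality (4) is equivalent to
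$$\Psi[d^2](x,y,Tx,Ty)\ge(1-\kappa)[r^2(x)+r^2(y)].\tag{7}$$
Moreover,
$$\Psi[d^2](x,y,Tx,Ty)=2\langle\overrightarrow{xy},\overrightarrow{xTx}\rangle+2\langle\overrightarrow{yx},\overrightarrow{yTy}\rangle+2(1+\lambda)\langle\overrightarrow{xTx},\overrightarrow{yTy}\rangle.\tag{8}$$
This proves the equivalence of (3) and (4) for $\theta>0$.

The restriction $\kappa<1$ is needed even on an interval.

**Example 3.3.** Let $\lambda\ge-1$ and $\tau=1/(2+\lambda)$. Define $T$ on $[0,1]$ by $T0=1$ and $Tx=(1-\tau)x$ for $x>0$. The right side of (8) is clearly nonnegative if $x,y>0$ or $x=y=0$. For $x>0=y$, it equals $2x(\tau x+1-(1+\lambda)\tau)\ge0$. Thus $T$ is $(\lambda,1)$-hybrid and has no fixed point.

We first relate these mappings to those of [3].

**Proposition 3.4.** *Let $X$ be a Hadamard space and let $T$ be $(\lambda,\kappa)$-hybrid with $\kappa<1$.*

(a) *If $F(T)\neq\emptyset$, then $T$ is $\frac{2}{1-\kappa}$-generalized demimetric.*

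(b) *If $\{x_n\}$ is bounded and $r(x_n)\to0$, then its asymptotic center is a fixed point. In particular, $T$ is Δ-demiclosed.*

*Proof.* For (a), take $y\in F(T)$ in (3).

For (b), let $p$ minimize the continuous strongly convex function $f=\limsup_n d^2(\cdot,x_n)$. Apply (4) to the pair $(p,x_n)$ and use Lemma 2.1(b). This gives $f(Tp)\le f(p)+\kappa r^2(p)$. Lemma 2.1(c) gives $f(Tp)\ge f(p)+r^2(p)$, so $r(p)=0$. □

**Proposition 3.5.** *Let $X$ be a bounded Hadamard space. If $T$ satisfies (3) for all $x,y$ with $\theta\le0$, then $T$ is the identity.*

*Proof.* Fix an orbit $y_n=T^ny$ and a Banach limit LIM. By additivity, $\operatorname{LIM}\langle\overrightarrow{xTx},\overrightarrow{y_ny_{n+1}}\rangle=0$ for every $x$. If $\theta=0$, applying LIM to (3) gives $r(x)=0$.

If $\theta<0$, then (3) is the reverse of inequality (4), with $\kappa>1$. The bounded function $f=\operatorname{LIM}d^2(\cdot,y_n)$ therefore satisfies $f(Tx)\ge f(x)+r^2(x)$. So $\sum_n r^2(x_n)<\infty$ along every orbit $x_n=T^nx$. The reversed inequality also gives
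$$d^2(z,w)\le d^2(Tz,Tw)+2|\lambda|\,r(z)r(w)\qquad(z,w\in X).\tag{9}$$
Iterate (9), noting that $d(x_i,x_{i+j})\to0$ as $i\to\infty$ for fixed $j$. We obtain $d^2(x_n,x_{n+j})\le2|\lambda|\sum_{i\ge n}r^2(x_i)$. Hence $\{x_n\}$ converges to some $v$.

Putting $w=x_n$ in (9) and letting $n\to\infty$ gives $d(z,v)\le d(Tz,v)$ for all $z$. Thus $d(x_n,v)$ is nondecreasing and tends to zero. It follows that $x=Tx=v$. □

**Lemma 3.6.** *Let $X$ be a Hadamard space of finite diameter $R$, let $T:X\to X$ be any mapping, and let $\tau\in(0,1)$. Let $y_{n+1}=(1-\tau)y_n\oplus\tau Ty_n$, and put*
$$S=\frac1N\sum_{n=1}^Nr^2(y_n),\qquad h(z)=\frac1N\sum_{n=1}^N\big[d^2(z,Ty_n)-d^2(z,y_n)\big].$$
*Then*
$$h(z)\ge(1-\tau)S-\frac{R^2}{\tau N}\qquad\text{for all }z\in X,\tag{10}$$
$$\frac1{N^2}\sum_{i,j=1}^N\langle\overrightarrow{y_iTy_i},\overrightarrow{y_jTy_j}\rangle\le(1-\tau)^2S+\frac{3R^2}N.\tag{11}$$

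*Proof.* By Lemma 2.1(a),
$$d^2(z,Ty_n)-d^2(z,y_n)\ge(1-\tau)r^2(y_n)+\tau^{-1}\big[d^2(z,y_{n+1})-d^2(z,y_n)\big].$$
Summation gives (10).

For (11), split each $\overrightarrow{y_nTy_n}$ into $\overrightarrow{y_ny_{n+1}}$ and $\overrightarrow{y_{n+1}Ty_n}$. The first parts add up to $\overrightarrow{y_1y_{N+1}}$, and the second parts have lengths $(1-\tau)r(y_n)$. By Lemma 2.1(b), the left side of (11) is at most $(R/N+(1-\tau)\sqrt S)^2$. Now use $S\le R^2$. □

**Theorem 3.7.** *Let $X$ be a bounded Hadamard space and let $T:X\to X$ be $(\lambda,\kappa)$-hybrid with $\lambda\le1$. Suppose that either $\kappa<1$, or $\kappa=1$ and $T$ is continuous. Then $F(T)\ne\emptyset$.*

*Proof.* If $\lambda<-1$, taking $y=x$ in (4) gives $(\lambda+\kappa)r^2(x)\ge0$, so $T$ is the identity. Let $|\lambda|\le1$, and put
$$g_x=\tfrac{1+\lambda}2\,d^2(\cdot,Tx)+\tfrac{1-\lambda}2\,d^2(\cdot,x).$$
Both weights are nonnegative and their sum is one, so $g_x$ is strongly convex. Inequality (4) reads
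$$g_y(Tx)-g_y(x)+g_x(Ty)-g_x(y)\le\kappa[r^2(x)+r^2(y)].\tag{12}$$

For $N\ge2$, use Lemma 3.6 with $\tau=N^{-1/2}$ and put $f_N=\frac1N\sum_{n\le N}g_{y_n}$. The average of $g_x(Ty_n)-g_x(y_n)$ is a convex combination of $h(Tx)$ and $h(x)$. Averaging (12) over $y=y_n$ and using (10), we get
$$f_N(Tx)-f_N(x)\le\kappa r^2(x)+(\kappa-1+\tau)S+\frac{R^2}{\tau N}\le\kappa r^2(x)+\frac{2R^2}{\sqrt N}.$$
The functions $f_N$ are uniformly bounded, $2R$-Lipschitz and strongly convex. Their pointwise limit $f$ along a free ultrafilter is therefore continuous and strongly convex, and
$$f(Tx)\le f(x)+\kappa r^2(x)\qquad\text{for all }x\in X.\tag{13}$$
Let $p$ minimize $f$ and put $\rho=r(p)$. Lemma 2.1(c) and (13) give $\rho^2\le\kappa\rho^2$, which settles the case $\kappa<1$.

For $\kappa=1$, we use a geodesic form of Minty's argument [15]. Let $x_t=(1-t)p\oplus tTp$. Strong convexity and (13) at $p$ give $f(x_t)\le f(p)+t^2\rho^2$. Hence, by Lemma 2.1 and (13) at $x_t$,
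$$\begin{aligned}d^2(p,Tx_t)&\le f(Tx_t)-f(p)\le t^2\rho^2+d^2(x_t,Tx_t)\\&\le t^2\rho^2+(1-t)d^2(p,Tx_t)+t\,d^2(Tp,Tx_t)-t(1-t)\rho^2.\end{aligned}$$
For $t>0$, this says that $d^2(p,Tx_t)+(1-2t)\rho^2\le d^2(Tp,Tx_t)$. Letting $t\to0$ and using the continuity of $T$, we obtain $2\rho^2\le0$. □

For $\lambda>1$, one weight in $g_x$ is negative. Part of the conclusion survives. Put
$$\kappa_0(\lambda)=\sup_{0<v<1}\big(v-(\lambda-1)v^2\big)=\begin{cases}2-\lambda,&1<\lambda\le\frac32,\\[2pt]\dfrac1{4(\lambda-1)},&\lambda\ge\frac32.\end{cases}$$

**Theorem 3.8.** *Let $X$ be a bounded Hadamard space and let $T:X\to X$ be $(\lambda,\kappa)$-hybrid with $\lambda>1$ and $\kappa<1$. Then $F(T)\neq\emptyset$ if either* (a) *$\kappa<\kappa_0(\lambda)$, or* (b) *$X$ is compact.*

*Proof.* By Proposition 3.4(b), it suffices to show that $\inf r=0$.

(a) Choose $v\in(0,1)$ with $v-(\lambda-1)v^2>\kappa$, and use Lemma 3.6 with $\tau=1-v$. Write (4) as
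$$[d^2(Tx,Ty)-d^2(Tx,y)]+[d^2(Ty,Tx)-d^2(Ty,x)]\le2(\lambda-1)\langle\overrightarrow{xTx},\overrightarrow{yTy}\rangle+\kappa[r^2(x)+r^2(y)].$$
Average over all pairs $(y_i,y_j)$ with $i,j\le N$. The left side becomes $\frac2N\sum_ih(Ty_i)$, so (10) and (11) give
$$\big(v-(\lambda-1)v^2-\kappa\big)S\le\big(\tau^{-1}+3(\lambda-1)\big)R^2/N.$$
Thus $S\to0$ as $N\to\infty$.

(b) Cover $X$ by open balls of radius $\delta\le1$ centered at $x_1,\dots,x_n$, and let $\psi=(\psi_1,\dots,\psi_n)$ be a subordinate partition of unity. For a probability vector $w$, let $p(w)$ minimize $\sum_iw_id^2(\cdot,Tx_i)$. Lemma 2.1(c) gives $2d^2(p(w),p(w'))\le R^2\|w-w'\|_1$, where $R=\operatorname{diam}X$. By Brouwer's theorem, there is therefore a $w$ with $w=\psi(p(w))$.

Put $\rho_i=d(p(w),Tx_i)$. If $w_iw_j>0$, then $x_i$ and $x_j$ are within $\delta$ of $p(w)$, and (7) gives
$$(1+\lambda)d^2(Tx_i,Tx_j)\le(\lambda+\kappa)(\rho_i^2+\rho_j^2)+C\delta,$$
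where $C$ depends only on $\lambda,\kappa,R$. By Lemma 2.1(c), $\sum_{i,j}w_iw_jd^2(Tx_i,Tx_j)\ge2\sum_iw_i\rho_i^2$. Hence $2(1-\kappa)\sum_iw_i\rho_i^2\le C\delta$. Since $r(x_i)\le\rho_i+\delta$ when $w_i>0$, letting $\delta\to0$ gives $\inf r=0$. □

We now prepare the counterexample. On the unit circle, consider the measure with density $3/\pi$ on the arcs $[\pi/3,2\pi/3]$ and $[4\pi/3,5\pi/3]$, and density zero elsewhere. Each of the two arcs has mass one, and so does every half circle.

For nonzero $z,w\in\mathbb R^2$, let $\vartheta\in[0,\pi]$ be the angle between them, and let $m(z,w)\in[0,1]$ be the mass of a shortest arc joining their directions. For $0<\eta\le1$, define
$$d_\eta^2(z,w)=|z|^2+|w|^2-2|z||w|\cos\min\{\pi,\vartheta+\eta\, m(z,w)\},\qquad\varphi(z,w)=m(z,w)\,|\det(z,w)|.$$
If one of the points is zero, put $d_\eta(z,w)=|z-w|$ and $\varphi(z,w)=0$. The function $\varphi$ is continuous and positively homogeneous of degree two on $\mathbb R^4$.

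We write $d_0$ for the Euclidean metric. We denote by $W_+$ and $W_-$ the closed sectors of vectors making an angle of at most $\pi/3$ with $(1,0)$ and $(-1,0)$, respectively.

**Lemma 3.9.** *The space $Y_\eta=(\mathbb R^2,d_\eta)$ is a Hadamard space, and:*

(a) $d_0\le d_\eta\le(1+\eta)d_0$;

(b) *$d_\eta=d_0$ and $\varphi=0$ on $W_+\times W_+$ and on $W_-\times W_-$;*

(c) $|d_\eta^2(z,w)-d_0^2(z,w)-2\eta\varphi(z,w)|\le2\eta^2|z||w|$.

*Proof.* Add $\eta$ times the above measure to arc length. This produces a circle of length $2\pi+2\eta$. Since half circles have mass one, shortest arcs remain shortest, and the new distance is $\vartheta+\eta m$. The space $Y_\eta$ is the cone over this circle, so Lemma 2.2(a) applies.

Put $\vartheta'=\min\{\pi,\vartheta+\eta m\}$. Then $\vartheta\le\vartheta'\le(1+\eta)\vartheta$ and
$$d_\eta^2(z,w)=(|z|-|w|)^2+4|z||w|\sin^2(\vartheta'/2).$$
This gives (a), because sine is increasing and concave on $[0,\pi/2]$. In (b), we have $m=0$. For (c), both $\cos\vartheta'$ and $\cos\vartheta-\eta m\sin\vartheta$ differ from $\cos(\vartheta+\eta m)$ by at most $\eta^2/2$. □

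For $\xi,\zeta\in\mathbb R$, put $(\xi\zeta)^-=\max\{-\xi\zeta,0\}$. Let $\chi(\xi,\zeta)=1$ if $\min\{|\xi|,|\zeta|\}\le|\xi-\zeta|$, and let $\chi(\xi,\zeta)=0$ otherwise.

**Lemma 3.10.** *Let $\lambda>1$ and $c>0$. There is $\eta_0\in(0,1]$ with the following property. Let $0<\eta\le\eta_0$, $\xi,\zeta\in\mathbb R$ and $\sigma,\sigma'\in\{-1,1\}$, and put*
$$q=\big((\xi,0),(\zeta,0),(\xi,\sigma\xi),(\zeta,\sigma'\zeta)\big)\in\mathbb R^8.$$
*Then every quadruple $z\in(\mathbb R^2)^4=\mathbb R^8$ satisfies*
$$\Psi[d_\eta^2](z)\ge\Psi[d_0^2](z)+2\eta\big(\lambda-1+(\lambda+1)\sigma\sigma'\big)(\xi\zeta)^--c|z-q|^2-c\eta(\xi-\zeta)^2\chi(\xi,\zeta).\tag{14}$$

*Proof.* We first compute $\Psi[\varphi](q)$. Write $q=(q_1,q_2,q_3,q_4)$. If $\xi\zeta\ge0$, all four points lie in one of the sectors $W_\pm$, and $\Psi[\varphi](q)=0$.

Let $\xi\zeta<0$. Then $\varphi$ vanishes on $(q_1,q_3)$ and $(q_2,q_4)$ by Lemma 3.9(b), and on $(q_1,q_2)$ because the determinant is zero. The other three pairs have $m=1$, so
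$$\varphi(q_1,q_4)=\varphi(q_3,q_2)=|\xi\zeta|,\qquad\varphi(q_3,q_4)=(1-\sigma\sigma')|\xi\zeta|.$$
In all cases, therefore,
$$\Psi[\varphi](q)=\big(\lambda-1+(\lambda+1)\sigma\sigma'\big)(\xi\zeta)^-.$$

Put $E=\Psi[d_\eta^2]-\Psi[d_0^2]$. It remains to bound $J=|E(z)-2\eta\Psi[\varphi](q)|$. With $C=4\lambda+2$, the definition of $\varphi$ and Lemma 3.9(c) give
$$|2\Psi[\varphi](z)|\le C|z|^2,\qquad|E(z)-2\eta\Psi[\varphi](z)|\le C\eta^2|z|^2.\tag{15}$$
By homogeneity and uniform continuity on bounded sets, there is $\delta_0\in(0,\frac1{12}]$, depending only on $\lambda$ and $c$, such that
$$|\Psi[\varphi](z)-\Psi[\varphi](q)|\le\tfrac c{60}|q|^2\qquad\text{whenever }|z-q|\le\delta_0|q|.\tag{16}$$
Choose $\eta_0\le1$ with $9C\eta_0\le c\delta_0^2$ and $120C\eta_0\le c$. Note that $|q|^2=3(\xi^2+\zeta^2)$.

*Case 1: $|z-q|>\delta_0|q|$.* Then $|q|\le|z-q|/\delta_0$ and $|z|\le2|z-q|/\delta_0$. By (15),
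$$J\le C\eta(2|z|^2+|q|^2)\le c|z-q|^2.$$

*Case 2: $|z-q|\le\delta_0|q|$ and $\chi=0$.* Put $\ell=\min\{|\xi|,|\zeta|\}$. The numbers $\xi,\zeta$ have the same sign and modulus less than $2\ell$. Hence $|q|\le4\ell$ and $|z-q|\le\ell/3$. Since $\sqrt2\sin(\pi/12)>\frac13$, the discs of radius $\ell/3$ about the four points $q_i$ lie in the same sector $W_\pm$. Lemma 3.9(b) gives $J=0$.

*Case 3: $|z-q|\le\delta_0|q|$ and $\chi=1$.* Then $|z|\le2|q|$ and $|q|^2\le15(\xi-\zeta)^2$. By (15) and (16),
$$J\le4C\eta^2|q|^2+\tfrac c{30}\eta|q|^2\le\tfrac c{15}\eta|q|^2\le c\eta(\xi-\zeta)^2.$$

This proves (14). □

**Theorem 3.11.** *Let $\lambda>1$ and $\eta>0$. There exist a closed ball $X$ of a separable Hilbert space, a metric $d$ on $X$, a number $\kappa\in(0,1)$ and a continuous mapping $T:X\to X$ such that:*

(a) *$(X,d)$ is a Hadamard space and $\|x-y\|\le d(x,y)\le(1+\eta)\|x-y\|$;*

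(b) *$T$ is $(\lambda,\kappa)$-hybrid for $d$, and the two sides of (4) differ by at least a fixed positive constant;*

(c) $\inf_{x\in X}d(x,Tx)>0$.

*Proof.* Put $\tau=1/(1+\lambda)$ and $c=\min\{\tau/4,(\lambda-1)/18\}$. Decreasing $\eta$, we may assume that Lemma 3.10 applies with this $c$. Put $a=\eta(\lambda-1)/12>0$.

*Step 1: the space.* Let $\Omega_0$ be a standard probability space carrying the signs $\sigma_u$ of (6). Let
$$\Omega=[0,1]\times[-1,1]\times\Omega_0$$
have the product probability measure, uniform in the first two coordinates $s$ and $t$. Let $X$ be the closed ball of radius $M=2+2/\tau$ about zero in $L^2(\Omega;\mathbb R^2)$, and put
$$d^2(x,y)=\int_\Omega d_\eta^2(x,y).$$
Since $d(x,0)=\|x\|$, the set $X$ is also a closed ball of the Hadamard space $L^2(\Omega;Y_\eta)$. It is therefore a Hadamard space. Lemma 3.9(a) completes the proof of (a).

*Step 2: an auxiliary convex set.* Let $K\subset L^2(\Omega)$ consist of the functions $\xi=b(s)-t$ with $b:[0,1]\to[0,1]$ measurable. This set is closed, convex and noncompact. It has diameter one, and $|\xi|\le2$ for $\xi\in K$.

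Let $\xi=b(s)-t$ and $\zeta=b'(s)-t$ belong to $K$. For fixed $s$, the product $\xi\zeta$ is negative exactly when $t$ lies between $b(s)$ and $b'(s)$. Also, $\chi(\xi,\zeta)$ vanishes outside a $t$-interval of length $3|b(s)-b'(s)|$. Integrating first with respect to $dt/2$, we find
$$\int\xi\zeta=\int bb'+\frac13>0,\qquad\int(\xi\zeta)^-=\frac1{12}\int|\xi-\zeta|^3,\qquad\int(\xi-\zeta)^2\chi(\xi,\zeta)\le\frac32\int|\xi-\zeta|^3.\tag{17}$$

By Lemma 2.3, there are $L\ge1$, $\delta\in(0,1]$ and an $L$-Lipschitz mapping $G:K\to K$ with $\|G\xi-\xi\|\ge\delta$ on $K$. Choose $\varepsilon\in(0,1)$ with
$$\varepsilon L\le1,\qquad16\varepsilon L^3\le\tau\delta^2a^2.\tag{18}$$
Then $G_\varepsilon=(1-\varepsilon)I+\varepsilon G$ maps $K$ into $K$, and
$$\|G_\varepsilon\xi-\xi\|\ge\varepsilon\delta,\qquad\|G_\varepsilon\xi-G_\varepsilon\zeta\|^2\le(1+3\varepsilon L)\|\xi-\zeta\|^2.\tag{19}$$

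*Step 3: the mapping.* For $x=(x_1,x_2)\in X$, let $\xi_x$ be the Hilbert space projection of $x_1$ onto $K$. The mapping $x\mapsto x_2\xi_x$ is continuous into $L^1(\Omega)$. By Lemma 2.4, there is a continuous $u:X\to[0,\infty)$ with
$$\Big|\int x_2\,\xi_x\,\sigma_{u(x)}\Big|\le\frac{\tau\varepsilon^2\delta^2}8.\tag{20}$$
Using the linear structure of the Hilbert space, define
$$Ux=\big(G_\varepsilon\xi_x,\ \tau^{-1}\sigma_{u(x)}\xi_x\big),\qquad Tx=(1-\tau)x+\tau Ux.$$
The mapping $U$ is continuous and $\|Ux\|\le M$. So $T$ is a continuous self-mapping of $X$. We also put
$$e(x)=\|x-(\xi_x,0)\|^2+\|G_\varepsilon\xi_x-\xi_x\|^2,$$
and note that $e(x)\ge\varepsilon^2\delta^2$.

Fix $x,y\in X$. Write $\xi=\xi_x$, $\zeta=\xi_y$, $\sigma=\sigma_{u(x)}$, $\sigma'=\sigma_{u(y)}$ and $\rho=\|\xi-\zeta\|$. The functions $\xi,\zeta$ depend only on $(s,t)$, while $\sigma,\sigma'$ depend only on the $\Omega_0$-coordinate. The two pairs are therefore independent.

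*Step 4: an estimate in the norm metric.* Let $\Psi_0$ be the value of $\Psi$ at $(x,y,Tx,Ty)$ for the squared norm distance. By (8) and $(1+\lambda)\tau=1$,
$$\Psi_0=\tau\big(\|x-y\|^2-\|Ux-Uy\|^2+\|x-Ux\|^2+\|y-Uy\|^2\big).$$
The projection onto $K$ is nonexpansive, so $\|x-y\|\ge\rho$. By independence, (6) and (17), we have $\int\sigma\sigma'\xi\zeta\ge0$. Hence (19) gives
$$\|Ux-Uy\|^2\le(1+3\varepsilon L)\rho^2+\tau^{-2}(\|\xi\|^2+\|\zeta\|^2).$$
Since $G_\varepsilon\xi\in K$, the projection inequality gives $\|x_1-G_\varepsilon\xi\|^2\ge\|x_1-\xi\|^2+\|\xi-G_\varepsilon\xi\|^2$. Together with (20), this yields
$$\|x-Ux\|^2\ge e(x)+\tau^{-2}\|\xi\|^2-\tfrac14\varepsilon^2\delta^2,$$
and likewise for $y$. Combining these estimates and using $\tau\le1$, we obtain
$$\Psi_0\ge\tau[e(x)+e(y)]-\tfrac12\tau\varepsilon^2\delta^2-3\varepsilon L\rho^2.\tag{21}$$

*Step 5: the contribution of curvature.* Apply (14) at each point of $\Omega$, with $z=(x,y,Tx,Ty)$ and with $q$ formed from $\xi,\zeta,\sigma,\sigma'$. We have
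$$Tx-(\xi,\sigma\xi)=(1-\tau)\big(x-(\xi,0)\big)+\tau\,(G_\varepsilon\xi-\xi,0),$$
and the squared norm of this vector is at most $e(x)$. Thus $\int|z-q|^2\le2[e(x)+e(y)]$. By independence and (6), $\int\sigma\sigma'(\xi\zeta)^-\ge0$. Integrating (14) and using (17), we get
$$\Psi[d^2](x,y,Tx,Ty)\ge\Psi_0-2c[e(x)+e(y)]+\eta\Big(\frac{\lambda-1}6-\frac{3c}2\Big)\int|\xi-\zeta|^3.$$
By the choice of $c$ and Jensen's inequality, the last term is at least $a\rho^3$. Now use (21), $2c\le\tau/2$ and $e\ge\varepsilon^2\delta^2$. This gives
$$\Psi[d^2](x,y,Tx,Ty)\ge\tfrac12\tau\varepsilon^2\delta^2+a\rho^3-3\varepsilon L\rho^2.$$
The minimum of $a\rho^3-3\varepsilon L\rho^2$ over $\rho\ge0$ is $-4\varepsilon^3L^3/a^2$. By (18), we conclude that
$$\Psi[d^2](x,y,Tx,Ty)\ge c_0:=\tfrac14\tau\varepsilon^2\delta^2>0\qquad\text{for all }x,y\in X.\tag{22}$$

*Step 6: conclusion.* Put $\kappa=1-c_0/(16M^2)\in(0,1)$. Since $r\le2M$, the right side of (7) is at most $c_0/2$. This proves (b). Taking $y=x$ in (22) gives $2(1+\lambda)r^2(x)\ge c_0$, which proves (c). □

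Combining Theorems 3.7 and 3.11, we have the following characterization.

**Corollary 3.12.** *For $\lambda\in\mathbb R$, the following are equivalent.*

(a) *For every $\kappa<1$, every $(\lambda,\kappa)$-hybrid self-mapping of a bounded Hadamard space has a fixed point.*

(b) *For every $\kappa<1$, every continuous $(\lambda,\kappa)$-hybrid self-mapping of a bounded separable Hadamard space satisfies $\inf r=0$.*

(c) $\lambda\le1$.

The failure is stable under perturbation of the coefficients.

**Corollary 3.13.** *There are a bounded Hadamard space and a continuous self-mapping of it, without fixed points, that is $(\alpha,\beta,\gamma)$-super hybrid for all triples in a nonempty open subset of $\mathbb R^2\times(0,\infty)$.*

*Proof.* By Remark 3.2, the mapping of Theorem 3.11 satisfies (1), with a uniform positive gap, for one triple with $\gamma>0$. All distances are bounded, so (1) persists for nearby triples. □

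**Remark 3.14.** Let $0\le\kappa<1$. In a Hilbert space, (7) and (8) show that if $T$ is $(\lambda,\kappa)$-hybrid, then $\kappa I+(1-\kappa)T$ is $(\lambda',0)$-hybrid with $1+\lambda'=(1+\lambda)/(1-\kappa)$. This reduction is the basis of the proof in [1], and it has no analogue in general Hadamard spaces. Indeed, let $T$ be as in Theorem 3.11 and let $\mu\in[0,1)$. The mapping $x\mapsto\mu x\oplus(1-\mu)Tx$ has no fixed point. By Theorems 3.7 and 3.8(a), it is not $(\lambda',0)$-hybrid for any $\lambda'$.

## 4 Application to some existence problems

In this section, $X$ is a bounded Hadamard space and $T:X\to X$.

### 4.1 Strictly pseudocontractive and strictly pseudononspreading mappings

Osilike and Isiogugu [16] introduced $k$-strictly pseudononspreading mappings in Hilbert spaces. Written by means of (5), their condition is (4) with $(\lambda,\kappa)=(1-k,k)$, where $k\in[0,1)$. We take this as the definition in $X$. A $k$-strictly pseudocontractive mapping in the sense of (iv) is $(0,2k)$-hybrid. Theorem 3.7 and Proposition 3.4 now give the following.

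**Theorem 4.1.** *Suppose that $T$ is $k$-strictly pseudononspreading with $k\in[0,1)$, or $k$-strictly pseudocontractive with $k<\frac12$. Then $T$ has a fixed point, is θ-generalized demimetric for some $\theta>0$, and is Δ-demiclosed. A continuous $\frac12$-strictly pseudocontractive mapping also has a fixed point.*

The constant $\frac12$ cannot be increased. On the unit ball of $L^2(\Omega_0)$, Lemma 2.4 gives a continuous mapping $Tx=\sigma_{u(x)}$ with $|\int x\,Tx|\le b$. Then $\|Tx-Ty\|^2\le2$ and $r^2\ge1-2b$. For any $k>\frac12$ and sufficiently small $b$, this mapping is $k$-strictly pseudocontractive and has no fixed point.

### 4.2 Monotone inclusion problem

Let $X^*$ be the dual space used in [3], and let $Ax=\{[\overrightarrow{Tx\,x}]\}\subset X^*$. This operator is the analogue of $I-T$. By definition, $A$ is monotone if and only if
$$\langle\overrightarrow{xy},\overrightarrow{xTx}\rangle+\langle\overrightarrow{yx},\overrightarrow{yTy}\rangle\ge0\qquad\text{for all }x,y\in X.$$
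In a Hilbert space, this says that $T$ is pseudocontractive; for pseudocontractions in Hadamard spaces, see [17]. By (7) and (8), the condition says that $T$ is $(-1,1)$-hybrid. Theorem 3.7 therefore extends the Hilbert space theorem of Browder [18].

**Theorem 4.2.** *If $T$ is continuous and $A$ is monotone, then $T$ has a fixed point $p$, and $\mathbf 0\in Ap$.*

Neither maximality nor the range condition is assumed here.

## 5 Conclusion

In bounded closed convex subsets of Hilbert spaces, the two-point form (4) of the generalized demimetric inequality gives a fixed point for every $\lambda$ and every $\kappa<1$. In bounded Hadamard spaces, it does so for every $\kappa<1$ exactly when $\lambda\le1$. The fixed point theorem for super hybrid mappings therefore fails in Hadamard spaces, even for continuous mappings and for metrics arbitrarily close to a Hilbert metric.

For $\lambda\ge-1$, let $\kappa^*(\lambda)$ be the supremum of those $\kappa$ for which (4) forces a fixed point in every bounded Hadamard space. We have shown that
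$$\kappa^*(\lambda)=1\quad\text{for }|\lambda|\le1,\qquad0<\kappa_0(\lambda)\le\kappa^*(\lambda)<1\quad\text{for }\lambda>1.$$
The exact value of $\kappa^*(\lambda)$ for $\lambda>1$ remains open.
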